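\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}

\title{\LARGE \bf An Elementary Proof of the Stability Conditions for\\
Networks of Linear Systems under Stochastic Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\esssup}{ess\,sup}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newenvironment{pf}[1][Proof]
{\par\smallskip\noindent\hspace{2em}{\itshape #1: }}
{\hfill$\blacksquare$\par\smallskip}
\allowdisplaybreaks

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the linear matrix
inequality test of Ogura and Preciado, which certifies that a random network of
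linear systems is stable with a specified probability and decay rate. The
original argument invokes the matrix Bernstein inequality, whose standard proof
rests on Lieb's concavity theorem. We obtain the same constants from the
spectral theorem and two inequalities in one real variable. We also show by an
example that the original statement needs a factor of two on random diagonal
blocks.
\end{abstract}

\section{Introduction}

When the coefficients of a large network of linear systems are random, it is
natural to ask for a certificate that the network is stable with high
probability. Ogura and Preciado~\cite{OP} gave such a certificate in the form of
linear matrix inequalities, and built on it a method for designing networks of
positive systems. Their proof writes the Lyapunov inequality in terms of a
sum~$X$ of independent, centered, symmetric $d\times d$ random matrices. It then
quotes from Chung and Radcliffe~\cite{CR} the matrix Bernstein inequality
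\begin{equation}\label{eq:bernstein}
\Pr\bigl(\lambda_{\max}(X)\geq a\bigr)
\leq d\exp\Bigl(-\frac{a^2}{2\sigma^2+2\Delta a/3}\Bigr),
\end{equation}
where $\Delta$ bounds the summands and $\sigma^2$ bounds the variance of~$X$.
All the difficulty lies in this estimate. Its constants also matter, because
they appear in the linear matrix inequalities.

Several routes to estimates of this form are available. Ahlswede and
Winter~\cite{AW} introduced the method of bounding $E[\tr e^{\theta X}]$, for
which they used the Golden--Thompson inequality. Their variance parameter is a
sum of norms instead of the norm of a sum. Oliveira~\cite{Oliveira} obtained the
correct variance parameter from the same inequality, with the denominator
$8\sigma^2+4\Delta a$. Mackey et al.~\cite[Cor.~5.2]{MJCFT} avoid deep trace
inequalities by using exchangeable pairs and differential inequalities, and
reach the denominator $3\sigma^2+2\Delta a$. None of these bounds suffices for
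the test in~\cite{OP}. The constants in~\eqref{eq:bernstein} are due to
Tropp~\cite{Tropp12}. His proof, which remains the standard one
(see~\cite[Sec.~2]{Tropp26}), uses the operator monotonicity of the logarithm
and Lieb's theorem~\cite{Lieb} that $M\mapsto\tr\exp(H+\log M)$ is concave. The
derivation of these tools occupies a chapter of~\cite{Tropp15}.

In this paper, we prove the stability conditions of~\cite{OP} from first
principles, including~\eqref{eq:bernstein} with its exact constants. The only
noncommutative step is to sum one scalar inequality over the pairs of
eigenvectors of two symmetric matrices. We do not use Lieb's theorem, the
Golden--Thompson inequality, operator monotone functions, or derivatives of
matrix functions.

The ingredients have the following origins. The scalar
inequality~\eqref{eq:delyon} is due to Delyon~\cite{Delyon}, and Howard et
al.~\cite{HRMS} have applied it to matrices in combination with Lieb's theorem.
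Summation over two eigenbases is the classical proof of Klein's
inequality~\cite{Petz}, which also underlies~\cite{MJCFT}. Letting a third, free
matrix enter quadratically is familiar from variational formulas for relative
entropy~\cite{Kosaki}. Keeping the variances inside the exponent follows
\cite{Oliveira,Tropp12}. Our contribution is to combine these ideas in
Lemma~\ref{lem:trace} and to deduce~\eqref{eq:bernstein} from it by a change of
variable. We are not aware of an earlier proof along these lines.

We fix notation below and recall the network model in
Section~\ref{sec:problem}. Section~\ref{sec:analysis} states the stability
conditions and proves them. Section~\ref{sec:example} contains the example
concerning diagonal blocks.

\subsection{Mathematical Preliminaries}

All matrices are real, and $[N]=\{1,\dotsc,N\}$. We write $\norm{\cdot}$ for the
spectral norm, $\preceq$ for the semidefinite order, $\otimes$ for the Kronecker
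product, and $\bigoplus$ for the direct sum. A block determined by symmetry is
shown as~$\star$. The standard basis of $\mathbb R^N$ is $e_1,\dotsc,e_N$, and
$U_{ij}=e_ie_j^\top$. For $M\succeq0$, any matrix $F$ with $FF^\top=M$ may serve
as $\sqrt M$. A scalar function acts on a symmetric matrix by acting on its
eigenvalues and keeping its eigenvectors. For a random matrix $M$, we put
\[
W(M)=E\bigl[(M-E[M])^\top(M-E[M])\bigr],
\]
and we write $\Var(M)$ for this matrix when $M$ is symmetric.

\section{Problem Formulation}\label{sec:problem}

Following~\cite{OP}, we consider the network
\[
\Sigma:\ \frac{dx}{dt}=Ax,\qquad A=[A_{ij}]_{i,j\in[N]},
\]
whose $n\times n$ blocks $A_{ij}$ are drawn at random once and then stay fixed.
Let $A_i=[A_{i1}\ \cdots\ A_{iN}]$ be the $i$th block row. Two forms of
independence are of interest:
\begin{enumerate}
\item[A1)] the $N^2$ blocks $A_{ij}$ are independent;
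\item[A2)] the $N$ block rows $A_i$ are independent.
\end{enumerate}
Positivity of $\Sigma$, which is used in~\cite{OP} for design, is not needed
for the analysis.

As in the proofs in~\cite{OP}, the decay rate refers to a quadratic Lyapunov
function. A realization of $\Sigma$ is \emph{stable with decay rate~$\lambda$}
if $A^\top P+PA+\lambda P\prec0$ for some $P\succ0$. In this case
$x(t)^\top Px(t)\leq e^{-\lambda t}x(0)^\top Px(0)$ for all $t\geq 0$. Given
$\lambda>0$ and $\epsilon\in(0,1]$, the problem is to certify that this property
fails with probability at most~$\epsilon$.

\section{Stability Analysis}\label{sec:analysis}

The two stability theorems appear in Subsection~\ref{subsec:conditions}, and
their complete proofs in Subsection~\ref{subsec:proof}.

\subsection{Stability Conditions}\label{subsec:conditions}

Fix $\lambda>0$ and $\epsilon\in(0,1]$, and put
$\rho=\log(nN/\epsilon)\geq0$. Let $\gamma_{ij}=1$ for $i\neq j$ and
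$\gamma_{ii}=2$. For positive $p_1,\dotsc,p_N$, set
$P=\bigoplus_{i=1}^N(p_iI_n)$ and
\begin{align*}
Q_i&=\sqrt{\textstyle\sum_{j=1}^N\gamma_{ij}W(A_{ij}^\top)},\\
R_i&=\Bigl[\,p_1\sqrt{\gamma_{1i}W(A_{1i})}\ \ \cdots\ \
p_N\sqrt{\gamma_{Ni}W(A_{Ni})}\,\Bigr].
\end{align*}
The main theorem concerns independent blocks.

\begin{theorem}[cf.\ {\cite[Thm.~3.1]{OP}}]\label{thm:blocks}
Under A1), let $p_1,\dotsc,p_N,a,\Delta,\sigma>0$ satisfy, for all $i,j\in[N]$,
\begin{subequations}\label{eq:lmi}
\begin{gather}
E[A]^\top P+PE[A]+aI+\lambda P\preceq0,\label{eq:mean}\\
\begin{bmatrix}
a-\frac\rho3\Delta&\sqrt{2\rho}\,\sigma&\frac\rho3\Delta\\
\star&a-\frac\rho3\Delta&0\\
\star&\star&a-\frac\rho3\Delta
\end{bmatrix}\succ0,\label{eq:margin}\\
\gamma_{ij}\,p_i\esssup\norm{A_{ij}-E[A_{ij}]}\leq\Delta,\label{eq:size}\\
\begin{bmatrix}
\sigma I&p_iQ_i&R_i\\
\star&\sigma I&0\\
\star&\star&\sigma I
\end{bmatrix}\succeq0.\label{eq:variance}
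\end{gather}
\end{subequations}
Then the probability that $\Sigma$ is stable with decay rate $\lambda$ is at
least $1-\epsilon$. In addition, the same numbers satisfy \eqref{eq:lmi} for
every larger value of $\epsilon$ in $(0,1]$.
\end{theorem}

Let us compare this statement with the printed one. The latter has
$\gamma_{ii}=1$. If the diagonal blocks are deterministic, as in the epidemic
model of~\cite{OP}, then $\gamma_{ii}$ multiplies only zeros and makes no
difference. If they are random, the statement with $\gamma_{ii}=1$ is false.
Section~\ref{sec:example} gives a counterexample and a bound that remains valid.
Also, \cite{OP} omits the zero terms of $Q_i$ and $R_i$ by restricting $j$ to
in- and out-neighborhoods, whose symbols are interchanged in print. We let $j$
range over $[N]$, as the proof in~\cite{OP} does.

The companion result for independent rows needs no correction. Put
$S_i=e_i\otimes A_i+(e_i\otimes A_i)^\top$.

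\begin{theorem}[{\cite[Thm.~3.2]{OP}}]\label{thm:rows}
Under A2), both conclusions of Theorem~\ref{thm:blocks} hold when
\eqref{eq:size} and \eqref{eq:variance} are replaced by
\begin{subequations}
\begin{gather}
2p_i\esssup\norm{A_i-E[A_i]}\leq\Delta,\quad i\in[N],\label{eq:size2}\\
\begin{bmatrix}\sigma I&T\\ \star&\sigma I\end{bmatrix}\succeq0,
\label{eq:variance2}
\end{gather}
\end{subequations}
where $T=\bigl[\,p_1\sqrt{\Var(S_1)}\ \cdots\ p_N\sqrt{\Var(S_N)}\,\bigr]$.
\end{theorem}

\subsection{Proof}\label{subsec:proof}

Everything follows from one trace inequality. Let
\[
h(y)=y-y^2/6.
\]

\begin{lemma}\label{lem:trace}
All symmetric $d\times d$ matrices $K$, $L$, $Y$ satisfy
\[
\tr\bigl[e^L\bigl(I+K-L+h(Y)\bigr)\bigr]
\leq\tr\bigl[e^K\bigl(I+Y+Y^2/3\bigr)\bigr].
\]
\end{lemma}

\begin{pf}
The function $e^{-h(y)}(1+y+y^2/3)$ has derivative $e^{-h(y)}y^3/9$, so it is
smallest at $y=0$. Hence
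\begin{equation}\label{eq:delyon}
e^{h(y)}\leq1+y+y^2/3,\qquad y\in\mathbb R.
\end{equation}
Together with $1+z\leq e^z$, this gives, for all real $\alpha$ and $\beta$,
\[
e^\beta\bigl(1+\alpha-\beta+h(y)\bigr)\leq e^{\alpha+h(y)}
\leq e^\alpha(1+y+y^2/3).
\]
Substituting $y=b/c$ and multiplying by $c^2$, we get
\begin{multline}\label{eq:homogeneous}
e^\beta\bigl((1+\alpha-\beta)c^2+cb-b^2/6\bigr)\\
\leq e^\alpha\bigl(c^2+cb+b^2/3\bigr),
\end{multline}
which clearly holds for $c=0$ as well.

Choose orthonormal bases with $Ku_i=\alpha_iu_i$ and $Lv_j=\beta_jv_j$, and
apply \eqref{eq:homogeneous} with
\[
\alpha=\alpha_i,\quad\beta=\beta_j,\quad c=u_i^\top v_j,\quad b=u_i^\top Yv_j.
\]
Since $\sum_iu_iu_i^\top=I$ and $\sum_i\alpha_iu_iu_i^\top=K$, the sum of the
left sides over $i$ is
\[
e^{\beta_j}\,v_j^\top\bigl(I+K-L+Y-Y^2/6\bigr)v_j.
\]
Since $\sum_jv_jv_j^\top=I$, the sum of the right sides over $j$ is
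\[
e^{\alpha_i}\,u_i^\top\bigl(I+Y+Y^2/3\bigr)u_i.
\]
Summing each over its remaining index gives the two traces.
\end{pf}

We use the lemma twice. Taking $L=K+h(Y)$ gives
\begin{equation}\label{eq:out}
\tr e^{K+h(Y)}\leq\tr\bigl[e^K\bigl(I+h(Y)+Y^2/2\bigr)\bigr].
\end{equation}
Replacing $(K,L,Y)$ by $(K+V,K,0)$, with $V$ symmetric, gives Klein's inequality
\begin{equation}\label{eq:in}
\tr\bigl[e^K(I+V)\bigr]\leq\tr e^{K+V}.
\end{equation}
The first inequality takes a random summand out of the exponent, where it can be
averaged. The second puts the average back.

\begin{proposition}\label{prop:tail}
Let $a,\Delta,\sigma>0$. Let $X_1,\dotsc,X_m$ be independent symmetric
$d\times d$ random matrices with $E[X_k]=0$, $\norm{X_k}\leq\Delta$ almost
surely, and $\sum_kE[X_k^2]\preceq\sigma^2I$. Then $X=\sum_kX_k$
satisfies~\eqref{eq:bernstein}.
\end{proposition}

\begin{pf}
Put
\[
s=\frac{a}{\sigma^2+\Delta a/3},\qquad\theta=s\Bigl(1-\frac{s\Delta}{6}\Bigr).
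\]
Since $s\Delta<3$, we have $\theta>0$, and $h$ is an increasing bijection from
$(-\infty,s\Delta]$ onto $(-\infty,\theta\Delta]$. On the former interval,
\[
|h(y)|=(1-y/6)\,|y|\geq(\theta/s)\,|y|.
\]
The eigenvalues of $\theta X_k$ lie in the latter interval. Therefore
$Y=h^{-1}(\theta X_k)$ is defined and satisfies $Y^2\preceq s^2X_k^2$. As
$e^K\succ0$, inequality~\eqref{eq:out} shows that
\[
\tr e^{K+\theta X_k}\leq\tr\bigl[e^K\bigl(I+\theta X_k+s^2X_k^2/2\bigr)\bigr]
\]
for every fixed symmetric $K$. Let $V_k=s^2E[X_k^2]/2$. Taking expectations and
using \eqref{eq:in}, we obtain
\begin{equation}\label{eq:replace}
E\bigl[\tr e^{K+\theta X_k}\bigr]\leq\tr\bigl[e^K(I+V_k)\bigr]
\leq\tr e^{K+V_k}.
\end{equation}

For $k=m,\dotsc,1$ in turn, condition on $X_1,\dotsc,X_{k-1}$ and apply
\eqref{eq:replace} with $K=\theta\sum_{j<k}X_j+\sum_{j>k}V_j$. Each step
replaces $\theta X_k$ by $V_k$, so
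\begin{equation}\label{eq:mgf}
E\bigl[e^{\theta\lambda_{\max}(X)}\bigr]\leq E\bigl[\tr e^{\theta X}\bigr]
\leq\tr e^{\sum_kV_k}\leq d\,e^{s^2\sigma^2/2}.
\end{equation}
Markov's inequality now gives \eqref{eq:bernstein}, because
\[
-\theta a+\frac{s^2\sigma^2}{2}
=-sa+\frac{s^2}{2}\Bigl(\sigma^2+\frac{\Delta a}{3}\Bigr)=-\frac{sa}{2}
\]
is exactly the exponent there.
\end{pf}

It remains to read off the hypotheses of the proposition from the linear matrix
inequalities. We use the decompositions of~\cite{OP}.

\begin{pf}[Proof of Theorem~\ref{thm:blocks}]
Let $Z=A-E[A]$, with blocks $Z_{ij}$, and let $X=Z^\top P+PZ$. Then $X$ is the
sum of the independent centered matrices
\[
X_{ij}=B_{ij}+B_{ij}^\top,\qquad B_{ij}=p_iU_{ij}\otimes Z_{ij}.
\]
Write $B=B_{ij}$. If $i\neq j$, then $B^2=0$ and $X_{ij}^2=BB^\top+B^\top B$. If
$i=j$, then adding $(B-B^\top)(B-B^\top)^\top\succeq0$ to $X_{ii}^2$ gives
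$2(BB^\top+B^\top B)$. In both cases,
\begin{equation}\label{eq:square}
X_{ij}^2\preceq\gamma_{ij}p_i^2
\bigl(U_{ii}\otimes Z_{ij}Z_{ij}^\top+U_{jj}\otimes Z_{ij}^\top Z_{ij}\bigr).
\end{equation}
The two terms on the right occupy different diagonal blocks unless $i=j$. The
right side thus has norm at most $\gamma_{ij}^2p_i^2\norm{Z_{ij}}^2$, and
\eqref{eq:size} gives $\norm{X_{ij}}\leq\Delta$ almost surely. Summing the
expectations of \eqref{eq:square}, and then taking a Schur complement in
\eqref{eq:variance}, we find
\[
\sum_{i,j}E[X_{ij}^2]
\preceq\bigoplus_{i=1}^N\bigl(p_i^2Q_iQ_i^\top+R_iR_i^\top\bigr)
\preceq\sigma^2I.
\]
Hence Proposition~\ref{prop:tail} applies to $X$ with $d=nN$.

Computing the smallest eigenvalue of the matrix in \eqref{eq:margin} shows that
this condition is equivalent to
\begin{equation}\label{eq:scalar}
a-\rho\Delta/3>\sqrt{2\rho\sigma^2+\rho^2\Delta^2/9}.
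\end{equation}
Squaring gives $a^2>\rho(2\sigma^2+2\Delta a/3)$, and so
\[
\Pr\bigl(\lambda_{\max}(X)\geq a\bigr)<nNe^{-\rho}=\epsilon.
\]
Outside this event, \eqref{eq:mean} yields
\[
A^\top P+PA+\lambda P\preceq X-aI\prec0,
\]
which is the first conclusion. For the second, $\epsilon$ enters only through
\eqref{eq:scalar}, and that inequality persists when $\rho\geq0$ decreases.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:rows}]
The same matrix $X$ is the sum of the independent centered matrices
$X_i=p_i(S_i-E[S_i])$. By \eqref{eq:size2}, we have
$\norm{X_i}\leq2p_i\norm{A_i-E[A_i]}\leq\Delta$ almost surely. By
\eqref{eq:variance2}, we have $\sum_iE[X_i^2]=TT^\top\preceq\sigma^2I$. Thus
Proposition~\ref{prop:tail} applies, and the last paragraph of the preceding
proof gives both conclusions.
\end{pf}

\begin{remark}
Inequality \eqref{eq:out} could also be deduced from \eqref{eq:delyon} and the
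Golden--Thompson inequality. The reason it has a direct proof is that
Lemma~\ref{lem:trace} is only quadratic in $Y$. Each term can then be written
using the numbers $u_i^\top v_j$ and $u_i^\top Yv_j$, so the eigenvectors of $Y$
never appear. This restriction costs nothing in \eqref{eq:bernstein}, since the
coefficient $1/6$ in $h$ produces precisely the term $2\Delta a/3$.
\end{remark}

\section{Numerical Example}\label{sec:example}

We now show that Theorem~\ref{thm:blocks} fails if $\gamma_{ii}$ is set to one.
Let $n=N=1$, and let $A$ take the values $1$ and $-199$ with probability $1/2$
each. This system is positive, $E[A]=-99$, and $|A-E[A]|=100$. Choose
\begin{gather*}
p_1=\lambda=1,\quad a=197,\quad\Delta=100,\\
\sigma^2=20000,\quad\epsilon=e^{-0.7}.
\end{gather*}
With $\gamma_{11}=1$ we have $Q_1=R_1=100$, so \eqref{eq:mean},
\eqref{eq:size}, and \eqref{eq:variance} hold. Condition \eqref{eq:margin} holds
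too: since $\rho=0.7$, the left side of \eqref{eq:scalar} exceeds $173$ and the
right side is less than $169$. Yet $\Sigma$ is unstable with probability
$1/2>e^{-0.7}$. The cause is that the formulas used in~\cite{OP} for the norm
and variance of $X_{ij}$ require $i\neq j$.

\begin{remark}
With $\gamma_{ii}=1$ and random diagonal blocks, the inequalities
\eqref{eq:lmi} still bound the failure probability by $e^3\epsilon$ under A1).
Indeed, $X'=\sum_{i\neq j}X_{ij}$ satisfies the hypotheses of
Proposition~\ref{prop:tail}, and hence \eqref{eq:mgf}. The block-diagonal
remainder satisfies $X-X'\preceq2\Delta I$. Since
$\theta\Delta=h(s\Delta)\leq3/2$, Markov's inequality gives
\begin{align*}
\Pr\bigl(\lambda_{\max}(X)\geq a\bigr)
&\leq\Pr\bigl(\lambda_{\max}(X')\geq a-2\Delta\bigr)\\
&\leq e^{2\theta\Delta}\,nNe^{-sa/2}<e^3\epsilon.
\end{align*}
\end{remark}

\section{Conclusion}

We have proved both stability theorems of Ogura and Preciado, with a necessary
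correction for random diagonal blocks in the first, using only the spectral
theorem, one-variable calculus, and Markov's inequality. A single trace
inequality, applied twice, replaces each random summand in the exponent by a
multiple of its variance. This yields the matrix Bernstein inequality with the
constants that the stability test requires.

\end{document}
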